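\documentclass[conference,onecolumn,10pt]{IEEEtran}

\usepackage[ruled,vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\one}{\mathbbm{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\zij}{\tilde{\mathbf{z}}_{ij}}
\newcommand{\rij}{\mathbf{r}_{ij}}
\newcommand{\eij}{\mathbf{e}_{ij}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\grad}{grad}

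\title{Pose Graph Optimization over Planar Unit Dual Quaternions: A Short Proof of Convergence by Unwrapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Warke, Ramos, Ganesh, Brink, and Hale gave a Riemannian trust-region algorithm for planar pose graphs with correlated noise. Their main theorem states that, from any initialization, it brings the gradient norm below $\varepsilon_g$ within $O(\varepsilon_g^{-2})$ iterations. The proof combines a general complexity theorem with a long entrywise estimate of the Riemannian Hessian. We give a proof of about one page that needs neither. It rests on one observation: wrapping the angle of a residual multiplies the whole residual by a scalar in $(0,1]$, so omitting the wrap yields a smooth upper bound on the objective. We recover the stated iteration bound with a smaller constant. The argument also covers residual rotations of a half turn, where the objective can fail to be differentiable and the Lipschitz estimate of the original proof does not hold.
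\end{abstract}

\section{Introduction}\label{sec:intro}

In pose graph optimization (PGO), the poses of a robot are estimated from noisy measurements of their relative positions and orientations. Certifiable solvers such as SE-Sync~\cite{rosen} model this noise as isotropic. To allow arbitrary covariances in the plane, Warke et al.~\cite{warke} minimize a weighted sum of squared Lie logarithms over planar unit dual quaternions (PUDQs), a formulation close to that of~\cite{li}. Their main result~\cite[Theorem~3]{warke} bounds the number of iterations that a Riemannian trust-region (RTR) method needs to reach an approximate critical point.

That result is obtained by checking the hypotheses of a theorem of Boumal, Absil, and Cartis~\cite{bac}. Nearly all of the effort goes into Lipschitz continuity of the gradient. This involves parallel transport, the Weingarten map, and entrywise bounds on four tensors of second derivatives, and it takes more than thirty pages~\cite[Appendices~F--K]{warke}. One might hope to replace the computation by the remark that a smooth function has bounded derivatives on compact sets. However, the objective is not smooth. The logarithm wraps each angle into a fixed interval, and the gradient can jump when it does so.

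A trust-region method needs only an \emph{upper} bound on the objective after a step, and wrapping can only lower the objective. We therefore apply the compactness argument to an unwrapped objective, which is smooth. Our contributions are as follows.
\begin{itemize}
\item We prove~\cite[Theorem~3]{warke} directly from the definition of the algorithm, using only elementary calculus. The proof includes the existence of the constants and the count of iterations, and it computes no second derivative.
\item We replace the factor $3/\rho'$ in the iteration bound by $12$, where $\rho'<1/4$ is the threshold for accepting a step.
\item We show that the two-sided estimate in~\cite[Lemma~5]{warke} fails for some initializations. The one-sided estimate proved here holds for all of them.
\end{itemize}

Apart from~\cite{warke}, the nearest earlier works are~\cite{bac,carlone,apkarian,kanzow}. Our count of iterations is the standard one of~\cite{cgt,bac}, written out for the present case, and~\cite{bac} also uses compactness to control pullbacks of smooth objectives. In~\cite{carlone}, angle wrapping in planar orientation estimation is treated as a minimization over integer shifts. It is also known that one-sided Taylor estimates suffice for descent methods: see~\cite{apkarian} for trust regions and upper-$C^1$ functions, and~\cite{kanzow} for line searches and upper-$C^2$ functions on submanifolds. What we add is a smooth upper bound for the full PUDQ objective, in which rotation and translation are coupled by arbitrary information matrices. No theorem from these works is used below, and we know of no other proof of~\cite[Theorem~3]{warke}.

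Sections~\ref{sec:prelim}--\ref{sec:algorithm} recall the manifold, the problem, and the algorithm. Section~\ref{sec:conv} contains the whole proof. Section~\ref{sec:example} gives the counterexample to the two-sided estimate, and Section~\ref{sec:conclusion} concludes. The appendix, which the proof does not need, gives the constants in closed form.

\section{Preliminaries}\label{sec:prelim}

The definitions in this section and the next two are those of~\cite{warke}, written in complex coordinates as in~\cite{matsuda}.

\subsection{Planar unit dual quaternions}
We identify $\bx=[x_0,x_1,x_2,x_3]^\top\in\mathbb{R}^4$ with the pair of complex numbers $u(\bx)\triangleq x_0+\ii x_1$ and $w(\bx)\triangleq x_2+\ii x_3$. Composition is the real-bilinear map
\[
(u,w)\boxplus(u',w')=(uu',\;uw'+w\bar u').
\]
The PUDQs form the group $\M\triangleq\{(u,w):|u|=1\}$, with identity $\one=(1,0)$ and inverse $(u,w)^{-1}=(\bar u,-w)$. For $\bx,\by\in\M$, these formulas give
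\begin{equation}\label{eq:subadd}
|w(\bx\boxplus\by)|\le|w(\bx)|+|w(\by)|,\qquad |w(\bx^{-1})|=|w(\bx)|.
\end{equation}
A vector $\bs\in\mathbb{R}^4$ is tangent to $\M$ at $\bx$ when $u(\bs)=\ii\omega\,u(\bx)$, where $\omega\triangleq x_0s_1-x_1s_0$. Tangent vectors carry the Euclidean norm of $\mathbb{R}^4$.

\subsection{Logarithm and exponential maps}
For $\bx\in\M$, the \emph{wrapped} half-angle $\phi(\bx)$ is the argument of $u(\bx)$, reduced modulo $\pi$ to $(-\pi/2,\pi/2]$. With $\sinc t\triangleq(\sin t)/t$ and $\bx_{1:3}\triangleq[x_1,x_2,x_3]^\top$, the logarithm is
\begin{equation}\label{eq:log}
\Log_{\one}(\bx)\triangleq\frac{\bx_{1:3}}{\sinc\phi(\bx)}.
\end{equation}
The exponential is $\Exp_{\bx}(\bs)\triangleq\bx\boxplus[\cos v_1,\;\sinc(v_1)\,v^\top]^\top$, where $v=(\bx^{-1}\boxplus\bs)_{1:3}$. For tangent $\bs$ we have $u(\bx^{-1}\boxplus\bs)=\ii\omega$, so the second factor is $\cos(\omega)\one+\sinc(\omega)\,\bx^{-1}\boxplus\bs$. Hence
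\begin{equation}\label{eq:exp}
\Exp_{\bx}(\bs)=\cos(\omega)\,\bx+\sinc(\omega)\,\bs,
\qquad
u(\Exp_{\bx}(\bs))=e^{\ii\omega}u(\bx).
\end{equation}
For $\X=(\bx_l)_{l=1}^N\in\M^N$ and a tangent vector $\cS=(\bs_l)_{l=1}^N$, the map $\Exp_{\X}(\cS)$ acts on each pose separately. We write $\omega_l$ for the value of $\omega$ belonging to $(\bx_l,\bs_l)$.

\subsection{Pose graphs}
A pose graph has vertices $1,\dots,N$ and a set $\E$ of $M$ directed edges. It is connected when directions are ignored; in~\cite{warke}, the odometry edges ensure this. Each edge $(i,j)$ carries a measurement $\zij\in\M$ and a positive definite information matrix $\Omega_{ij}\in\mathbb{R}^{3\times3}$. We write $\|v\|_{\Omega}^2\triangleq v^\top\Omega v$.

\section{Problem Formulation}\label{sec:problem}

For $\X\in\M^N$ and $(i,j)\in\E$, let
\[
\rij(\X)\triangleq\zij^{-1}\boxplus\bx_i^{-1}\boxplus\bx_j,\qquad
\phi_{ij}(\X)\triangleq\phi(\rij(\X)),\qquad
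\eij(\X)\triangleq\Log_{\one}(\rij(\X)).
\]

\begin{problem}\label{prob:mle}
Find a minimizer $\X^\star\in\M^N$ of
\[
\F(\X)\triangleq\frac12\sum_{(i,j)\in\E}\|\eij(\X)\|_{\Omega_{ij}}^2 .
\]
\end{problem}

Multiplying all poses on the left by one element of $\M$ leaves $\F$ unchanged. As in~\cite{warke}, this freedom is removed by \emph{anchoring} one pose $\bx_a$. We hold $\bx_a$ at its initial value, which is $\one$ in~\cite{warke} but may be arbitrary here. The space of tangent vectors at $\X$ with $\bs_a=0$ is denoted $\T_{\X}$.

\section{Algorithm Description}\label{sec:algorithm}

Let $J_{ij}:\T_{\X}\to\mathbb{R}^3$ be the derivative at $\X$ of $(\rij)_{1:3}/\sinc\phi_{ij}$, where the angle $\phi_{ij}$ is extended continuously from its value at $\X$. If $\phi_{ij}(\X)\ne\pi/2$, this is the ordinary derivative of $\eij$. At every $\X$ it agrees with the Jacobian formulas of~\cite[Appendix~H]{warke}, which apply the chain rule with the derivative of the wrap set to one. The gradient $\grad\F(\X)\in\T_{\X}$ and the symmetric Gauss--Newton operator $\cH(\X)\succeq0$ used by the algorithm are determined by
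\begin{equation}\label{eq:gH}
\cS^\top\grad\F(\X)=\sum_{(i,j)\in\E}\eij^\top\Omega_{ij}J_{ij}\cS,
\qquad
\cS^\top\cH(\X)\cS=\sum_{(i,j)\in\E}\|J_{ij}\cS\|_{\Omega_{ij}}^2
\qquad(\cS\in\T_{\X}).
\end{equation}

At the iterate $\X_k$, put $g_k\triangleq\grad\F(\X_k)$ and form the model
\[
\hat m_k(\cS)\triangleq\F(\X_k)+\cS^\top g_k+\tfrac12\cS^\top\cH(\X_k)\cS .
\]
The step $\cS_k\in\T_{\X_k}$ is computed by truncated conjugate gradients (tCG)~\cite{steihaug} in the ball of radius $\Delta_k$. This method starts from $0$ in the direction $-g_k$, and each of its inner steps minimizes $\hat m_k$ along the current search ray within the ball. Therefore
\begin{equation}\label{eq:cauchy}
\|\cS_k\|_2\le\Delta_k
\qquad\text{and}\qquad
\hat m_k(\cS_k)\le\hat m_k\big(-t\,g_k/\|g_k\|_2\big)\quad\text{for }0\le t\le\Delta_k .
\end{equation}
We use no other property of tCG. The predicted decrease and the agreement ratio are
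\[
p_k\triangleq\hat m_k(0)-\hat m_k(\cS_k),\qquad
\rho_k\triangleq\frac{\F(\X_k)-\F(\Exp_{\X_k}(\cS_k))}{p_k}.
\]
Given a maximum radius $\bar\Delta$ and a threshold\footnote{This is the range stated with the acceptance rule in~\cite[Section~IV]{warke}, to which Theorem~3 there refers. The pseudocode there also lists the endpoint $1/4$. We exclude it because neither the iterate nor the radius would change if $\rho_k=\rho'=1/4$.} $\rho'\in(0,1/4)$, the updates are
\begin{equation}\label{eq:update}
\Delta_{k+1}=\begin{cases}
\Delta_k/4 & \text{if }\rho_k<\frac14,\\
\min\{2\Delta_k,\bar\Delta\} & \text{if }\rho_k>\frac34\text{ and }\|\cS_k\|_2=\Delta_k,\\
\Delta_k & \text{otherwise,}
\end{cases}
\qquad
\X_{k+1}=\begin{cases}
\Exp_{\X_k}(\cS_k) & \text{if }\rho_k>\rho',\\
\X_k & \text{otherwise.}
\end{cases}
\end{equation}

\begin{algorithm}[htbp]
\textbf{Input:} $\X_0\in\M^N$, radii $0<\Delta_0\le\bar\Delta$, threshold $\rho'\in(0,1/4)$, tolerance $\varepsilon_g>0$\;
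$k\leftarrow0$\;
\While{$\|g_k\|_2>\varepsilon_g$}{
Obtain $\cS_k$ by tCG, apply~\eqref{eq:update}, and set $k\leftarrow k+1$\;
}
\Return $\X_k$\;
\caption{The RTR method of~\cite{warke}}\label{alg:rtr}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}

Fix any $\X_0\in\M^N$. The proof has three steps:
\begin{enumerate}
\item The iterates stay in a compact set.
\item On that set, $\F$ has a quadratic upper bound and $\cH$ is bounded.
\item These bounds keep the radius away from zero, which limits the number of iterations.
\end{enumerate}
For the first step, let $\K$ be the set of anchored $\X\in\M^N$ with $\F(\X)\le\F(\X_0)$.

\begin{lemma}\label{lem:compact}
The set $\K$ is compact. It contains a solution $\X^\star$ of Problem~\ref{prob:mle} and every iterate of Algorithm~\ref{alg:rtr}, and $\F(\X_k)$ is nonincreasing in $k$.
\end{lemma}

\emph{Proof:} The denominator in~\eqref{eq:log} depends only on $|\phi(\bx)|=\arcsin|x_1|$ and lies in $[2/\pi,1]$. Thus $\F$ is continuous, $\K$ is closed, and on $\K$ we have $|w(\rij)|\le\|\eij\|_2\le\sqrt{2\F(\X_0)/\lambda_{\min}(\Omega_{ij})}$. Since $\bx_j=\bx_i\boxplus\zij\boxplus\rij$, it follows from~\eqref{eq:subadd} that $|w(\bx_i)|$ and $|w(\bx_j)|$ differ by at most $|w(\zij)|+|w(\rij)|$. Summing along a path from $a$ to any vertex $l$ gives
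\begin{equation}\label{eq:radius}
|w(\bx_l)|\le|w(\bx_a)|+\sum_{(i,j)\in\E}\Big(|w(\zij)|+\sqrt{2\F(\X_0)/\lambda_{\min}(\Omega_{ij})}\Big).
\end{equation}
So $\K$ is closed and bounded in $\mathbb{R}^{4N}$, hence compact. A minimizer of $\F$ on $\K$ solves Problem~\ref{prob:mle}, because any $\X$ can be anchored without changing $\F$. Finally,~\eqref{eq:cauchy} with small $t>0$ gives $p_k>0$, so every accepted step lowers $\F$.\hfill$\blacksquare$

\medskip
The second step is where the angles are unwrapped.

\begin{lemma}\label{lem:upper}
There are $L_g\ge0$ and $\beta>0$ such that, for all $\X\in\K$ and all $\cS\in\T_{\X}$ with $\|\cS\|_2\le\bar\Delta$,
\begin{align}
\F(\Exp_{\X}(\cS))&\le\F(\X)+\cS^\top\grad\F(\X)+\tfrac12L_g\|\cS\|_2^2,\label{eq:L}\\
\cS^\top\cH(\X)\cS&\le\beta\|\cS\|_2^2.\label{eq:beta}
\end{align}
\end{lemma}

\emph{Proof:} The function $1/\sinc$ is even, increases on $[0,\pi)$, and equals $\pi/2$ at $\pi/2$. We can therefore fix a smooth $h:\mathbb{R}\to\mathbb{R}$ that equals $1/\sinc$ on $[-2,2]$ and satisfies $h(\psi)\ge\pi/2$ whenever $|\psi|\ge\pi/2$. Treating the angles as independent variables $\Phi=(\Phi_{ij})\in\mathbb{R}^M$, define
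\begin{equation}\label{eq:unwrapped}
E_{ij}(\X,\Phi,\cS)\triangleq h(\Phi_{ij}+\omega_j-\omega_i)\,\big(\rij(\Exp_{\X}(\cS))\big)_{1:3},
\qquad
G\triangleq\frac12\sum_{(i,j)\in\E}\|E_{ij}\|_{\Omega_{ij}}^2 .
\end{equation}
With $\Exp$ given by the first formula in~\eqref{eq:exp}, these expressions are built from polynomials, $\cos$, $\sinc$, and $h$. They are therefore smooth on all of $\mathbb{R}^{4N}\times\mathbb{R}^M\times\mathbb{R}^{4N}$. Choose $L_g$ and $\beta$ so that
\[
\|\nabla_{\cS}^2G\|_2\le L_g
\qquad\text{and}\qquad
\sum_{(i,j)\in\E}\|\Omega_{ij}\|_2\,\|\mathrm{D}_{\cS}E_{ij}\|_2^2\le\beta
\]
on the compact set $\K\times[-\pi/2,\pi/2]^M\times\{\|\cS\|_2\le\bar\Delta\}$.

Now fix $\X\in\K$, set $\Phi_{ij}=\phi_{ij}(\X)$, and let $\cS$ vary in $\T_{\X}$. By~\eqref{eq:exp}, the step $\cS$ multiplies $u(\rij)$ by $e^{\ii(\omega_j-\omega_i)}$. So $\psi\triangleq\Phi_{ij}+\omega_j-\omega_i$ is the continuous extension of the angle that appears in the definition of $J_{ij}$. Since $\Exp_{\X}(\cS)=\X+\cS+O(\|\cS\|_2^2)$, the map $E_{ij}$ has value $\eij(\X)$ and derivative $J_{ij}$ at $\cS=0$. By~\eqref{eq:gH}, this proves~\eqref{eq:beta}. It also shows, by Taylor's theorem, that $G(\X,\Phi,\cS)$ is at most the right-hand side of~\eqref{eq:L}.

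It remains to compare $\F$ with $G$. The wrapped angle after the step, $\phi^+\triangleq\phi_{ij}(\Exp_{\X}(\cS))$, is congruent to $\psi$ modulo $\pi$. If $|\psi|<\pi/2$, then $\phi^+=\psi$. Otherwise $h(\phi^+)\le\pi/2\le h(\psi)$. In both cases
\begin{equation}\label{eq:scalar}
\eij(\Exp_{\X}(\cS))=\frac{h(\phi^+)}{h(\psi)}\,E_{ij}(\X,\Phi,\cS),
\qquad 0<\frac{h(\phi^+)}{h(\psi)}\le1 .
\end{equation}
Multiplication by such a scalar increases no norm, so $\F(\Exp_{\X}(\cS))\le G(\X,\Phi,\cS)$, and~\eqref{eq:L} follows.\hfill$\blacksquare$

\medskip
The third step gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\X_0\in\M^N$ be arbitrary. Let $L_g\ge0$ and $\beta>0$ be any constants for which~\eqref{eq:L} and~\eqref{eq:beta} hold at the iterates of Algorithm~\ref{alg:rtr}; such constants exist by Lemmas~\ref{lem:compact} and~\ref{lem:upper}. Put
\[
\lambda_g\triangleq\frac14\min\Big\{\frac1\beta,\frac1{2(L_g+\beta)}\Big\}=\frac1{8(L_g+\beta)},
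\]
and suppose that $\varepsilon_g\le\Delta_0/\lambda_g$. Then Algorithm~\ref{alg:rtr} stops at an iterate with $\|\grad\F(\X_K)\|_2\le\varepsilon_g$, where
\begin{equation}\label{eq:bound}
K\le\frac{\F(\X_0)-\F(\X^\star)}{\lambda_g}\,\frac{12}{\varepsilon_g^2}+\frac12\log_2\Big(\frac{\Delta_0}{\lambda_g\varepsilon_g}\Big).
\end{equation}
\end{theorem}

\emph{Proof:} Let $\delta\triangleq\lambda_g\varepsilon_g$, so that $\delta\le\Delta_0$ and $4\delta(L_g+\beta)=\varepsilon_g/2$. Suppose that iterations $0,\dots,K-1$ are executed. It suffices to show that every such $K$ satisfies~\eqref{eq:bound}.

For $k<K$ we have $\|g_k\|_2>\varepsilon_g$. Taking $t=\min\{\Delta_k,4\delta\}$ in~\eqref{eq:cauchy} and using~\eqref{eq:beta} gives
\begin{equation}\label{eq:pred}
p_k\ge t\varepsilon_g-\tfrac12\beta t^2\ge\tfrac12\varepsilon_g\min\{\Delta_k,4\delta\}.
\end{equation}
If $\Delta_k\le4\delta$, then~\eqref{eq:L},~\eqref{eq:pred}, and $\cH(\X_k)\succeq0$ give
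\[
1-\rho_k=\frac{\F(\Exp_{\X_k}(\cS_k))-\hat m_k(\cS_k)}{p_k}\le\frac{L_g\Delta_k^2}{\varepsilon_g\Delta_k}\le\frac12 .
\]
Hence~\eqref{eq:update} reduces the radius only when it exceeds $4\delta$. By induction, $\Delta_k\ge\delta$ for all $k\le K$.

Let $n$ be the number of $k<K$ with $\rho_k\ge1/4$. Each of these steps is accepted and, by~\eqref{eq:pred}, lowers $\F$ by at least $\varepsilon_g\delta/8$. No iteration raises $\F$, so
\[
n\le\frac{8\,(\F(\X_0)-\F(\X^\star))}{\varepsilon_g\delta}.
\]
These $n$ iterations at most double the radius, and the other $K-n$ divide it by four. Thus $\delta\le\Delta_K\le2^n4^{-(K-n)}\Delta_0$, that is, $K\le\frac32n+\frac12\log_2(\Delta_0/\delta)$. Inserting the bound on $n$ gives~\eqref{eq:bound}.\hfill$\blacksquare$

\medskip
Theorem~\ref{thm:main} contains~\cite[Theorem~3]{warke}. The bound there is~\eqref{eq:bound} with the larger number $3/\rho'$ in place of $12$. The constant $L_g$ there satisfies the two-sided form of~\eqref{eq:L}, and $\beta$ there bounds the operator norm of $\cH(\X_k)$, so every pair of constants allowed there is allowed here. Moreover, $L_g$ can always be enlarged until $\varepsilon_g\le\Delta_0/\lambda_g$, so the algorithm stops for every $\varepsilon_g>0$.

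\begin{remark}
The proof of Lemma~\ref{lem:upper} does not use $\bs_a=0$. The analysis therefore also covers the variant that uses the full gradient on $\M^N$, moves all $N$ poses, and then restores the anchor by a common left multiplication. The proof of Theorem~\ref{thm:main} does not use the anchor at all once $L_g$ and $\beta$ are given.
\end{remark}

\section{Failure of the Two-Sided Estimate}\label{sec:example}

Take $N=2$ and a single edge $(1,2)$ with $\tilde{\mathbf{z}}_{12}=\one$ and $\Omega_{12}=I_3$. Let $\X_0$ consist of the anchor $\bx_1=\one$ and the half turn $\bx_2=(\ii,0)$. For $|\omega|<\pi/2$, let $\cS$ be the tangent vector with $\bs_1=0$ and $\bs_2=(-\omega,0)$. Then~\eqref{eq:log} and~\eqref{eq:exp} give $\F(\Exp_{\X_0}(\cS))=\frac12(\pi/2-|\omega|)^2$, so
\[
\F(\Exp_{\X_0}(\cS))+\F(\Exp_{\X_0}(-\cS))-2\F(\X_0)=\omega^2-\pi|\omega| .
\]
The two-sided form of~\eqref{eq:L} would bound the absolute value of this quantity by $L_g\omega^2$, whichever vector serves as the gradient. That is impossible as $\omega\to0$. So $\F$ is not differentiable at $\X_0$, and~\cite[Theorem~2 and Lemma~5]{warke} do not hold as stated.

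Theorem~\ref{thm:main} applies to this initialization as to any other. By~\eqref{eq:L}, the vector $\grad\F(\X)$ computed by the algorithm is always a supergradient of $\F\circ\Exp_{\X}$ at $0$. In particular, it is the Riemannian gradient wherever $\F$ is differentiable.

\section{Conclusion}\label{sec:conclusion}

Wrapping an angle rescales the whole PUDQ residual by a factor of at most one, whatever the information matrix. This fact gives a smooth upper bound on the objective, and compactness then supplies both constants needed by the trust-region argument. The convergence theorem of~\cite{warke} follows for every initialization, without any computation of the Riemannian Hessian.

\appendices
\section{Closed-Form Constants}\label{app:constants}

The theorem needs only the existence of $L_g$ and $\beta$. Since~\cite[Appendix~G]{warke} also gives a formula for $L_g$, we show that~\eqref{eq:unwrapped} yields one too. Let $R\ge1$ bound every $|w(\zij)|$ and every $|w(\bx_l)|$ on $\K$; one plus the right-hand side of~\eqref{eq:radius} will do. Let $W$ be the largest sum of $\|\Omega_{ij}\|_2$ over the edges entering and leaving a vertex.

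\begin{lemma}
Inequalities~\eqref{eq:L} and~\eqref{eq:beta} hold for all $\X\in\K$ and all $\cS\in\T_{\X}$, of any length, with $L_g=\beta=(130R)^2W$.
\end{lemma}

\emph{Proof:} The norm $|\bx|_R\triangleq|u(\bx)|+|w(\bx)|/R$ on $\mathbb{R}^4$ is submultiplicative under $\boxplus$ and is preserved by $(u,w)\mapsto(\bar u,-w)$. It satisfies $\|\bx\|_2\le R|\bx|_R$ and $|\zij|_R\le2$. Fix an edge $(i,j)$, put $\sigma\triangleq\|\bs_i\|_2+\|\bs_j\|_2$, and consider $t\ge0$ with $t\sigma\le2/5$. Below, $n\in\{0,1,2\}$ and $l\in\{i,j\}$.

By~\eqref{eq:exp}, the curve $\by_l(t)\triangleq\Exp_{\bx_l}(t\bs_l)$ satisfies
\[
|\by_l|_R\le2+t\|\bs_l\|_2,\qquad
|\by_l'|_R\le2|\omega_l|+|w(\bs_l)|\le\sqrt5\,\|\bs_l\|_2,\qquad
\by_l''=-\omega_l^2\,\by_l .
\]
Hence $|\by_l^{(n)}|_R\le2.4\,\|\bs_l\|_2^n$. The angle $\phi_{ij}(\X)+t(\omega_j-\omega_i)$ stays in $[-2,2]$. There $h(\psi)=\psi/\sin\psi$, whose Taylor coefficients are nonnegative, so $|h^{(n)}|\le h^{(n)}(2)\le2.2\cdot1.5^n$. With $\Phi_{ij}=\phi_{ij}(\X)$, the Leibniz rule applied to $E(t)\triangleq E_{ij}(\X,\Phi,t\cS)$ gives
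\[
\|E^{(n)}(t)\|_2\le R\cdot2\cdot2.4^2\cdot2.2\,(\sigma+1.5\sigma)^n\le26R\,(2.5\sigma)^n .
\]
Put $q_{ij}\triangleq\|\Omega_{ij}\|_2(65R\sigma)^2$. Then $\|J_{ij}\cS\|_{\Omega_{ij}}^2=\|E'(0)\|_{\Omega_{ij}}^2\le q_{ij}$, and the second derivative of $\frac12\|E(t)\|_{\Omega_{ij}}^2$ is at most $2q_{ij}$. We claim that
\begin{equation}\label{eq:edge}
\tfrac12\|\eij(\Exp_{\X}(\cS))\|_{\Omega_{ij}}^2-\tfrac12\|\eij(\X)\|_{\Omega_{ij}}^2-\eij(\X)^\top\Omega_{ij}J_{ij}\cS\le q_{ij}.
\end{equation}
For $\sigma\le2/5$, this follows from~\eqref{eq:scalar} and Taylor's theorem on $[0,1]$. For $\sigma>2/5$, equations~\eqref{eq:subadd}--\eqref{eq:exp} give
\[
\|\eij(\Exp_{\X}(\cS))\|_2\le\tfrac\pi2(1+3R+\sigma)\le65R\sigma,
\]
so the first term in~\eqref{eq:edge} is at most $q_{ij}/2$. Completing the square shows that the other two together are at most $\frac12\|J_{ij}\cS\|_{\Omega_{ij}}^2\le q_{ij}/2$. This proves the claim. Finally, $\sigma^2\le2(\|\bs_i\|_2^2+\|\bs_j\|_2^2)$ gives $\sum_{(i,j)\in\E}q_{ij}\le\frac12(130R)^2W\|\cS\|_2^2$, and both inequalities follow by summing over the edges.\hfill$\blacksquare$

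\begin{thebibliography}{10}

\bibitem{rosen}
D.~M. Rosen, L.~Carlone, A.~S. Bandeira, and J.~J. Leonard, ``SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group,'' \emph{Int. J. Robotics Research}, vol.~38, 2019.

\bibitem{warke}
W.~D. Warke, J.~H. Ramos, P.~Ganesh, K.~M. Brink, and M.~T. Hale, ``Technical report: Pose graph optimization over planar unit dual quaternions: Improved accuracy with provably convergent Riemannian optimization,'' arXiv:2404.00010, 2024. Conference version in \emph{Proc. IEEE/RSJ IROS}, 2024.

\bibitem{li}
K.~Li, J.~Cox, B.~Noack, and U.~D. Hanebeck, ``Improved pose graph optimization for planar motions using Riemannian geometry on the manifold of dual quaternions,'' \emph{IFAC-PapersOnLine}, vol.~53, 2020.

\bibitem{bac}
N.~Boumal, P.-A. Absil, and C.~Cartis, ``Global rates of convergence for nonconvex optimization on manifolds,'' \emph{IMA J. Numer. Anal.}, vol.~39, 2019. arXiv:1605.08101.

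\bibitem{carlone}
L.~Carlone and A.~Censi, ``From angular manifolds to the integer lattice: Guaranteed orientation estimation with application to pose graph optimization,'' \emph{IEEE Trans. Robotics}, vol.~30, 2014. arXiv:1211.3063.

\bibitem{apkarian}
P.~Apkarian, D.~Noll, and L.~Ravanbod, ``Nonsmooth trust-region algorithm with applications to robust stability of uncertain systems,'' arXiv:1504.00648, 2015.

\bibitem{kanzow}
C.~Kanzow and L.~Lehmann, ``A nonmonotone descent method for optimization problems defined by upper-$\mathcal{C}^2$ functions over submanifolds,'' arXiv:2605.26909, 2026.

\bibitem{cgt}
C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint, ``Complexity bounds for second-order optimality in unconstrained optimization,'' \emph{J. Complexity}, vol.~28, 2012.

\bibitem{matsuda}
G.~Matsuda, S.~Kaji, and H.~Ochiai, ``Anti-commutative dual complex numbers and 2D rigid transformation,'' in \emph{Mathematical Progress in Expressive Image Synthesis I}. Springer, 2014.

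\bibitem{steihaug}
T.~Steihaug, ``The conjugate gradient method and trust regions in large scale optimization,'' \emph{SIAM J. Numer. Anal.}, vol.~20, 1983.

\end{thebibliography}

\end{document}
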